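# State Space and Expressive Power of Monadic Multithreaded Programs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how much a set of threads can store, and what it can compute, when each thread has finite control and one variable ranging over pure names. The model is the monadic fragment of Delzanno's Thread Definition Language (TDL), with rendez-vous, fresh names, and tests for equality and disequality. The main results concern programs without thread creation, started with arbitrarily many copies of each thread definition.

Every such program has a computable integer dimension $d$. Up to renaming, the number of reachable configurations with $n$ threads is polynomially bounded if $d=0$, and is $2^{\Theta(n^{d/(d+1)})}$ otherwise. Under computation by stable consensus, programs of dimension $0$ decide exactly the Presburger predicates. For $d\ge1$, programs of dimension at most $d$ decide exactly the predicates whose unary encoding is in $\mathrm{NSPACE}(n^{d/(d+1)})$.

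If guards may also compare the ages of names, monadic programs without thread creation decide exactly $\mathrm{NSPACE}(n)$. If instead thread creation is allowed, monadic programs decide exactly the decidable predicates.

## 1 Introduction

Delzanno (2007) introduced TDL to model multithreaded programs that generate and exchange names. He showed that threads with several variables can form linked lists and simulate counter machines. He also proved safety decidable for *monadic* programs, in which a thread holds at most one name. The proof encodes names as rational numbers, ordered by their time of generation.

**The Problem.** The decidability theorem does not say how much is lost by keeping one variable. We ask a quantitative question: how many bits can $n$ monadic threads store, and how many of them can be used for reliable computation?

Without variables, only the number of threads at each location matters, so the answer to the first part is $O(\log n)$. With several variables, the threads can describe a graph and store on the order of $n\log n$ bits. A monadic thread cannot link two names, so all its name does is place it in a group. Moreover, no thread can test that a group is empty or that it has met every member.

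**Computing by Consensus.** We measure computational power as for population protocols (Angluin et al. 2006). The input is the number of initial threads of each definition. There is no distinguished main thread. From every reachable configuration, the threads must be able to reach permanent agreement on the correct answer. Without variables, exactly the Presburger predicates can be decided in this way (Angluin et al. 2007).

**Our Contribution.** Call a program *static* if it does not create threads. We attach to every static monadic program a computable integer $d$, its *dimension*. It determines the growth of the state space: polynomial for $d=0$, and $2^{\Theta(n^{d/(d+1)})}$ for $d\ge1$. We then prove the following exact characterizations, with inputs of size $n$ written in unary.

| Programs | Predicates decided |
|---|---|
| static, monadic, dimension $0$ | Presburger |
| static, monadic, dimension at most $d$, for $d\ge1$ | $\mathrm{NSPACE}(n^{d/(d+1)})$ |
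| static, monadic | $\bigcup_{0<\varepsilon<1}\mathrm{NSPACE}(n^{1-\varepsilon})$ |
| static, monadic, with guards on the ages of names | $\mathrm{NSPACE}(n)$ |
| static, any number of variables | $\mathrm{NSPACE}(n\log n)$ |
| monadic, with thread creation | all decidable predicates |

Thus one pure name per thread provides almost linear space. The order that Delzanno's encoding puts on names provides strictly more, if programs may observe it. The fifth row is included for comparison, and adapts a theorem of Guerraoui and Ruppert (2009) to TDL.

**Plan of the Paper.** Section 2 recalls TDL and defines dimension. Section 3 determines the size of the state space. Section 4 compiles a sequential machine model into TDL. Section 5 proves the characterizations in the table. Section 6 discusses open questions and related work.

## 2 Monadic TDL Programs

**Terminology.** A *value* is either a *generated name*, taken from an infinite set, or one of finitely many *public values*, namely the constants and $\bot$. An expression is a variable or a public value. A *guard* is a conjunction of tests $x=e$ and $x\ne e$. An *assignment* is a set of simultaneous updates $x:=e$. The *norm* $|v|$ of a vector of natural numbers is the sum of its entries. Logarithms are binary.

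**Definition 1.** A *TDL program* is a finite set of thread definitions with disjoint finite sets of locations. Each definition has an initial location, finitely many local variables, and finitely many rules. A rule changes the location and is of one of five forms:

- an internal move, with a guard and an assignment;
- a name generation $x:=new$;
- the creation of a thread, whose variables are initialized by an assignment;
- the sending of a tuple of variables on a channel given by an expression, with a guard and an assignment;
- the reception of a tuple on such a channel, with a guard and an assignment that may refer to the received values.

The program is *monadic* if threads have at most one variable and messages have at most one entry. It is *static* if it has no creation rules.

A thread without variables is regarded as holding $\bot$. We write $L$ for the set of all locations.

### 2.1 Operational Semantics

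A *configuration* is a finite multiset of threads, each given by its location and the values of its variables. The first three forms of rule are executed by one thread, and $new$ returns a name never used before. A sending rule and a reception rule are executed together by two distinct threads. This requires equal channel values, equal message lengths, and the truth of both guards.

We fix a finite alphabet $\Sigma$ and an *input definition* $P_\sigma$ for each $\sigma\in\Sigma$. An *input* is a nonzero vector $\mathbf x\in\mathbb N^\Sigma$. The configuration $G_{\mathbf x}$ has $\mathbf x(\sigma)$ threads at the initial location of $P_\sigma$, with all variables set to $\bot$. A configuration is *reachable* if it can be reached from some $G_{\mathbf x}$.

Additional threads never disable a step. Hence runs from initial configurations can be executed side by side, with disjoint sets of generated names.

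For a static program, $S(n)$ is the number of reachable configurations with $n$ threads, up to bijective renaming of generated names.

We will also consider *age guards* $x<y$. They refer to the order of Delzanno's encoding: first the public values, then the generated names in order of generation. Programs have no age guards unless we say so.

**Definition 2.** The *dimension* of a set $A\subseteq\mathbb N^L$ is the least $d\ge0$ such that finitely many affine subspaces of $\mathbb Q^L$ of dimension at most $d$ cover $A$.

In a configuration of a monadic program, the *profile* of a generated name is the vector in $\mathbb N^L$ that counts its holders at each location. The *dimension of the program* is the dimension of the set of profiles of names occurring in reachable configurations.

An affine subspace of dimension $e$ projects injectively onto some $e$ coordinates. So if $A$ has dimension at most $d$, there is a constant $C$ with

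$$
\#\{v\in A: 0<|v|\le j\}\le Cj^d\qquad\text{for all real } j>0. \tag{1}
$$

Up to renaming, a monadic configuration is determined by its multiset of profiles and by its threads with public values.

**Example 1.** Consider one thread definition with the rules

$$
init\longrightarrow lead\ [x:=new],\qquad
lead\xrightarrow{c!\langle x\rangle}lead,\qquad
init\xrightarrow{c?\langle y\rangle}member\ [x:=y].
$$

A profile consists of one thread at $lead$ and any number at $member$, so the dimension is $1$. The configurations with $n$ threads correspond to the partitions of the integers $0,\dots,n$. Hence $S(n)=2^{\Theta(\sqrt n)}$ by the estimate of Hardy and Ramanujan (1918). With $d$ alternative member locations, the dimension is $d$. □

### 2.2 Deciding Predicates

**Definition 3.** Suppose every location has an output bit. A configuration is *$b$-stable* if all threads have output $b$ in every configuration reachable from it. A program *decides* a predicate $\varphi$ if, for every input $\mathbf x$, every configuration reachable from $G_{\mathbf x}$ can reach a $\varphi(\mathbf x)$-stable configuration.

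In that case, every $b$-stable configuration reachable from $G_{\mathbf x}$ has $b=\varphi(\mathbf x)$.

We write $\varphi\in\mathrm{NSPACE}(f)$ if the language of the words $\prod_\sigma\sigma^{\mathbf x(\sigma)}$ with $\varphi(\mathbf x)=1$ is in $\mathrm{NSPACE}(f)$. For the bounds we use, these classes are closed under complement (Immerman 1988; Szelepcsényi 1988).

We need two further known results. The *kind* of a monadic thread consists of its location and its value, with all generated names replaced by one symbol $*$.

**Fact 1** (Delzanno 2007, Theorem 3 and its proof). Given a monadic program, possibly with thread creation, a configuration $G$, and a kind, it is decidable whether a configuration reachable from $G$ contains a thread of that kind.

The proof there computes a finite representation of all predecessors of an upward closed set, so $G$ need not be initial.

**Fact 2** (Angluin et al. 2006, 2007; see Chen et al. 2014 for this form). Consider finitely many multiset rewriting rules over a finite alphabet that includes $\Sigma$ and whose symbols have output bits. If the rules decide a predicate in the sense of Definition 3, it is Presburger definable. Conversely, every Presburger predicate is decided on inputs of size at least two by rules that rewrite pairs into pairs.

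Small inputs can always be handled separately.

**Lemma 1.** Suppose a program satisfies Definition 3 for all $|\mathbf x|\ge n_0$. Then it can be made to decide $\varphi$ by adding locations at which threads hold only $\bot$. No new profiles, variables, or creation rules are needed.

*Proof.* Assume $n_0\ge2$. Each input thread starts in a preliminary location that stores a vector $\mathbf y\in\mathbb N^\Sigma$ with $|\mathbf y|<n_0$, initially the unit vector of its letter. A preliminary thread with $\mathbf y\ne0$ has output $\varphi(\mathbf y)$, and may copy this output to a preliminary thread with vector $0$.

Two preliminary threads with nonzero vectors $\mathbf y,\mathbf y'$ may meet. If $|\mathbf y+\mathbf y'|<n_0$, they take the vectors $\mathbf y+\mathbf y'$ and $0$. Otherwise both *enter* the original program at their initial locations. A thread of the original program can make any preliminary thread enter, without changing its own state.

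If $|\mathbf x|<n_0$, nobody enters. We can merge all vectors and spread the output $\varphi(\mathbf x)$, which is then stable. If $|\mathbf x|\ge n_0$, we can always make every thread enter. The result is reachable in the original program, because preliminary threads can be viewed as idle initial threads. The same view shows that no new profiles arise. □

## 3 From Monadic TDL to Petri Nets

To count configurations, we follow a single name. Its profile evolves as the marking of a Petri net.

### 3.1 Preliminaries on Petri Nets

We consider nets with set of places $L$ and finitely many initial markings. The next lemma rests on the ordering of runs due to Jančar (1990) and Leroux (2011). We give the proof because we need the bound on lengths.

**Lemma 2.** The dimension $d$ of the reachability set $R$ of a Petri net is computable. If $d\ge1$, there are $v_0\in\mathbb N^L$ and linearly independent $p_1,\dots,p_d\in\mathbb N^L$ such that, for all $k\in\mathbb N^d$, the marking $v_0+\sum_i k_ip_i$ is reached in $O(1+|k|)$ steps.

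*Proof.* Let $\rho=m_0t_1m_1\cdots t_rm_r$ be a run from an initial marking. An *extension* of $\rho$ consists of vectors $w_0=0,w_1,\dots,w_{r+1}\in\mathbb N^L$ and firing sequences $\pi_0,\dots,\pi_r$, where $\pi_i$ leads from $m_i+w_i$ to $m_i+w_{i+1}$. It defines the run $\pi_0t_1\pi_1\cdots t_r\pi_r$ from $m_0$ to $m_r+w_{r+1}$. Call $w_{r+1}$ its *gain*.

Two extensions of $\rho$ can be added. Indeed, $\pi_i\pi_i'$ leads from $m_i+w_i+w_i'$ to $m_i+w_{i+1}+w_{i+1}'$. Both the gains and the numbers of inserted steps add up.

Write $\rho\preceq\rho'$ if three conditions hold: the initial markings agree, the last marking of $\rho$ is at most that of $\rho'$, and the word $(m_0,t_1)\cdots(m_{r-1},t_r)$ embeds into the corresponding word of $\rho'$. The embedding must preserve transitions and may increase markings. By the lemmas of Dickson and Higman, $\preceq$ is a well-quasi-order. If $\rho\preceq\rho'$, the differences between matched markings exhibit $\rho'$ as an extension of $\rho$. So every run extends one of finitely many runs.

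Assume $R\neq\emptyset$, as otherwise $d=0$. Let $e$ be the largest number of linearly independent gains of extensions of a single run. The preceding paragraph gives $d\le e$. Conversely, take a run with $e$ independent gains $p_i$, and let $v_0$ be its last marking. Adding extensions reaches $v_0+\sum_i k_ip_i$ in $O(1+|k|)$ steps. This gives $m^e$ markings of norm $O(m)$ for each $m$, so $e\le d$ by (1).

Lower bounds on $d$ can therefore be enumerated by listing runs and extensions. For upper bounds, list finite unions of rational affine subspaces and test whether they contain $R$. The complement of such a union in $\mathbb N^L$ is semilinear, so the test reduces to Petri net reachability, which is decidable (Mayr 1984). The two bounds eventually meet. □

### 3.2 Translation from Monadic TDL to Petri Nets

Fix a static monadic program. A kind is *available* if it occurs in a reachable configuration. Availability is decidable by Fact 1, applied after adding a main thread that creates arbitrarily many input threads.

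**Initial Markings.** The unit vector of a location $q$ is initial if a thread of an available kind can execute a name generation leading to $q$.

**Transitions.** Fix distinct generated names $a,a'$. Consider the steps of the program, restricted to their one or two participants, in which some participant holds $a$. If the other participant does not hold $a$, we call it the *partner*, and require that it has an available kind and holds $a'$ or a public value.

Each such step gives a transition. It consumes the locations of the participants that hold $a$ before the step, and produces the locations of those that hold $a$ afterwards. There are finitely many such transitions.

**Lemma 3.** Every profile of a name occurring in a reachable configuration is reachable in this net. Conversely, there is a constant $W$ with the following property. If the net reaches $v\ne0$ in $k$ steps, then some reachable configuration with at most $W(k+1)$ threads has a name of profile $v$, while every other generated name has at most $W+1$ holders.

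*Proof.* Follow a name from its generation. A step in which no participant holds it leaves its profile unchanged. Every other step induces a transition.

For the converse, fix for each available kind a run that reaches it. Let $W$ bound the numbers of threads in these runs. Execute at most $k+1$ of them side by side. One supplies the thread that generates $a$, and each transition that needs a partner gets one from a separate copy. Now perform the $k$ transitions.

A name from one of the copies has at most $W$ holders at first. It gains at most one more, in the single step involving that copy's partner. A thread that stops holding $a$ is never used again. In particular, a name generated by such a thread has one holder. □

So the program and the reachability set of the net have the same dimension. The upper bound on $S(n)$ uses the following encoding, whose proof is in the Appendix.

**Lemma 4.** Let $d\ge1$, and let $A$ be the set of nonzero points of $\mathbb N^L$ in a fixed finite union of rational affine subspaces of dimension at most $d$. Multisets over $A$ of total norm at most $n$ have an injective encoding in $O(n^{d/(d+1)})$ bits. Membership tests, insertions, and deletions can be performed in the same space.

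**Theorem 1.** The dimension $d$ of a static monadic program is computable. If $d=0$, then $S(n)=n^{O(1)}$. If $d\ge1$, then

$$
\log S(n)=\Theta\big(n^{d/(d+1)}\big).
$$

*Proof.* Computability follows from Lemmas 2 and 3. If $d=0$, there are finitely many profiles, so a configuration is a multiset of at most $n$ symbols from a finite alphabet.

Let $d\ge1$. The upper bound follows from Lemma 4, since the threads with public values are described by $O(\log n)$ bits.

For the lower bound, take $v_0,p_1,\dots,p_d$ from Lemma 2. For $m\ge1$, consider the $m^d$ distinct vectors

$$
v_0+\sum_i k_ip_i,\qquad W+2\le k_i<W+2+m.
$$

They all have norm greater than $W+1$. By Lemma 3, each can be produced as a profile with at most $cm$ threads, for a constant $c$.

Given a subset $Y$ of these vectors, execute the corresponding runs side by side. This takes at most $cm^{d+1}$ threads. In the resulting configuration, $Y$ is exactly the set of profiles of norm greater than $W+1$. Choose $m=\lfloor(n/c)^{1/(d+1)}\rfloor$ and add idle threads to reach a total of $n$. Then $S(n)\ge2^{m^d}$. □

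## 4 From Store Machines to TDL

We now turn to using this memory. We first define a sequential machine that may make mistakes, provided that every mistake leaves an atom in its store. We then translate it into a program that detects leftover atoms and tries again.

### 4.1 Preliminaries on Store Machines

A *store machine* is a nondeterministic finite automaton with halting states $halt_0,halt_1$, finitely many registers, and a *store*. The store is a multiset of atoms $t(a_1,\dots,a_k)$, where $t$ is one of finitely many *tags*. Initially the store is empty and the registers hold distinct fresh names. Transitions carry the following instructions, where $\bar r$ is a tuple of distinct registers.

- $\mathsf{read}\ \sigma$ appends $\sigma$ to the word read by the run.
- $\mathsf{new}\ r$ puts a fresh name in $r$.
- $\mathsf{put}\ t(\bar r)$ inserts the atom whose arguments are the contents of $\bar r$.
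- $\mathsf{del}\ t(\bar r)$ removes one copy of that atom.
- $\mathsf{give}\ t(r)$ acts as $\mathsf{put}\ t(r)$ and also sets $r$ to $\bot$.
- $\mathsf{get}\ t(\bar r)$ removes an arbitrary atom with tag $t$ and loads its arguments into $\bar r$.
- $r:=r'$ copies a register, and $r=r'$ and $r<r'$ test equality and age.

A failed test or an impossible removal blocks. A run is *clean* if it ends in a halting state with an empty store. Put $\delta=1/(5|\Sigma|)$.

**Definition 4.** A store machine *computes* $\varphi$ if the following hold.

- **(S)** Every clean run that reads a word with letter counts $\mathbf x\ne0$ ends in $halt_{\varphi(\mathbf x)}$.
- **(C)** Whenever $|\mathbf x|$ is large enough, some clean run reads a word with letter counts $\mathbf x$ and never stores more than $\delta|\mathbf x|$ atoms.

The machine is *simple of width $d$* if all tags are unary, it has no copy or test instructions, it uses $\mathsf{put}$ and $\mathsf{del}$ only on $d$ tags $u_1,\dots,u_d$, and it uses $\mathsf{give}$ and $\mathsf{get}$ only on the remaining tags. These remaining tags are called *keys*.

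### 4.2 Translation from Store Machines to TDL

Fix a store machine $M$ whose tags have arity at most $k$, where $k\ge1$. Every thread has $k$ variables and remembers its input letter. We describe the program by meetings of two threads. Each form of meeting is a rendez-vous on its own constant channel.

**Roles.** For each $\tau\in\Sigma$, we take a separate copy of the registers of $M$, called the *$\tau$-registers*. We also take a *stamp register* $st(\sigma,z)$ for each $\sigma\in\Sigma$ and each

$$
z\in\{credit,\ half,\ done_0,\ done_1\}.
$$

Number all these registers $1,\dots,K$. A thread has role $0$ (*controller*), a role in $1,\dots,K$ (*register thread*), or role $K+1$ (*worker*). All threads start as controllers.

**Workers.** The location of a worker consists only of its letter and its *status*. A *free* worker holds $\bot$. A worker whose status is a tag holds the arguments of an atom. A worker with one of the four statuses $z$ holds one value.

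To *stamp* a $\sigma$-worker with $z$, the thread of $st(\sigma,z)$ meets a free $\sigma$-worker, which takes status $z$ and copies the register's value. A $\sigma$-worker of status $z$ is *current* if its value equals that of $st(\sigma,z)$.

**Commands.** A controller operates by ordering an idle register thread to perform an action and waiting for its acknowledgment. The thread of a $\tau$-register executes store instructions as follows.

- For $\mathsf{put}$, it sends the arguments to a free $\tau$-worker, which takes the tag as its status.
- For $\mathsf{give}$, it does the same and forgets its value in that rendez-vous.
- For $\mathsf{del}$, it sends the arguments to a $\tau$-worker with that tag. The worker's guard requires them to equal its own values, and the worker becomes free.
- For $\mathsf{get}$, it receives the arguments from a $\tau$-worker with that tag, which becomes free in that rendez-vous.

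If an atom has several arguments, one register thread collects or distributes them using its $k$ variables, while the others stay idle. A copy or a test is one meeting of two register threads. A stamp register can stamp a worker, or free a current worker by means of an equality guard.

**Attempts.** A controller performs an *attempt* in three phases. To *restart* is to return to the beginning of Phase 1.

1. *Reset.* For each register, meet a thread of that role, whatever its location. Cancel its pending command, make it idle, and learn its letter. Let $\beta\in\mathbb N^\Sigma$ count these $K$ letters and the controller's own. Choose $\tau\in\Sigma$ and a bit $b$. Then order every register to generate a fresh name. Finally, make any number of workers free.

2. *Simulation.* Execute $M$ on the $\tau$-registers, with three additions.
   - With each insertion of an atom, stamp a $\tau$-worker with $credit$.
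   - With each removal of an atom, free a current $\tau$-worker of status $credit$.
   - For $\mathsf{read}\ \sigma$, decrement $\beta(\sigma)$. If it is zero, first refill it: either stamp a $\sigma$-worker with $done_b$ and set $\beta(\sigma)=1$, or stamp one with $half$ and set $\beta(\sigma)=2$.

   The phase ends only when $M$ is in $halt_b$ and $\beta=0$.

3. *Closing.* Any number of times, choose $\sigma$, free a current $\sigma$-worker of status $half$, and stamp two $\sigma$-workers with $done_b$. Then move to the location $fin_b$.

The vector $\beta$ is bounded, so it fits in the finite control. Credits will expose atoms left by earlier attempts. A worker of status $half$ is counted twice, which leaves a second worker available as memory.

**Global Rules.** The following rules apply at all times.

- **(G1)** Two threads of the same role $i\le K$ may meet. One clears its variables and enters role $i+1$, as an idle register thread or a free worker. The other restarts if $i=0$, and raises a *flag* if $i>0$.
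- **(G2)** A controller that meets a flagged register thread lowers the flag and restarts. A thread that keeps its role loses its flag only in this way.
- **(G3)** A controller outside $fin_0$ and $fin_1$ may restart.
- **(G4)** A controller in $fin_b$ may restart by meeting a worker whose status is not $done_b$. It may also set the output bit of any register thread to $b$.
- **(G5)** A thread of $st(\sigma,done_b)$ may free a $\sigma$-worker of status $done_b$ whose value differs from its own.

Controllers in $fin_b$ and workers of status $done_b$ have output $b$. Register threads keep an output bit. All other outputs are $0$.

**Theorem 2.** If $M$ computes $\varphi$, then $\varphi$ is decided by a static program with at most $k$ variables per thread and at most $k$ entries per message. The program uses age guards only if $M$ tests ages. If $M$ is simple of width $d\ge1$, the program is monadic and has dimension at most $d$.

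*Proof.* By Lemma 1, we may assume that $n=|\mathbf x|$ is large, and in particular that $n\ge K+2$.

Call a configuration *settled* if each role $0,\dots,K$ has exactly one thread and no flag is raised. This property is preserved by all steps.

Every reachable configuration can reach a settled one. Apply (G1) as long as possible, which terminates because roles increase. A role that has been occupied stays occupied, and $n\ge K+2$ forces some thread to become a worker. So each role $0,\dots,K$ ends with exactly one thread. Then apply (G2) to lower the flags.

Call a settled configuration *$b$-complete* if the controller is in $fin_b$ and all workers have status $done_b$ and are current.

**Claim 1.** In a $b$-complete configuration reachable from $G_{\mathbf x}$, the register threads are idle and $b=\varphi(\mathbf x)$.

The last application of (G1) either restarted the controller or raised a flag that later caused a restart. So the final attempt ran with one thread in each role $0,\dots,K$. Its first phase cancelled all old commands. Its own commands were then executed in sequence and acknowledged. Since the stamp registers received fresh names, no worker was current at the start of Phase 2.

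Let $\alpha$ be the number of $\tau$-workers holding atoms at that moment. Let $I$ and $D$ be the numbers of insertions and removals in Phase 2. Each removal consumed a current credit, and only insertions produced these, so $D\le I$. No atom remains at the end, so

$$
\alpha+I-D=0.
$$

Hence $\alpha=0$. Phase 2 was therefore a run of $M$ from the empty store to the empty store, ending in $halt_b$.

It remains to identify the word it read. Fix $\sigma$. Let $c$ be the initial value of $\beta(\sigma)$. Let $e$ and $h$ be the numbers of $\sigma$-workers stamped with $done_b$ and with $half$ in Phase 2. As $\beta$ ends at zero, the run read $\sigma$ exactly $c+e+2h$ times.

No worker of status $half$ remains, so Phase 3 treated the letter $\sigma$ exactly $h$ times. Thus $e+2h$ stamps $done_b$ were given to $\sigma$-workers. They went to distinct workers, because (G5) never frees a current one. Every $\sigma$-worker is current at the end, so there are exactly $e+2h$ of them. Therefore $c+e+2h=\mathbf x(\sigma)$, and (S) gives $b=\varphi(\mathbf x)$.

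**Claim 2.** From a settled configuration in which the controller has just restarted, a $\varphi(\mathbf x)$-complete configuration is reachable.

Choose $b=\varphi(\mathbf x)$, and let $\tau$ be a most frequent letter among the workers. Its number of workers satisfies $n_\tau\ge(n-K-1)/|\Sigma|$. Free all workers and follow the run given by (C).

Refill $\beta(\tau)$ with a stamp $half$ exactly $\lfloor n_\tau/2\rfloor$ times. Use a stamp $done_b$ for every other refill. This supplies exactly the letters required, and leaves $\lfloor n_\tau/2\rfloor$ workers of letter $\tau$ for atoms and credits. For large $n$, this number is at least $2\delta n$, which suffices. At the end of Phase 2 these workers are free again. Phase 3 pairs them with the workers of status $half$.

**Correctness.** From any reachable configuration, move to a settled one. If it is not complete, the controller can restart by (G3), by (G4), or by (G5) followed by (G4). Claim 2 then leads to a complete configuration. In either case we reach a $b$-complete configuration, and $b=\varphi(\mathbf x)$ by Claim 1. Set the output bits of the register threads to $b$. No step can now change the configuration, so it is $b$-stable.

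**Dimension.** Let $M$ be simple of width $d$, and take $k=1$. The following invariants hold in all runs, including before the configuration is settled.

A name generated by a thread of $st(\sigma,z)$ is held only by that thread and by workers at the single location $(\sigma,z)$.

A name generated by a $\tau$-register is copied only by $\mathsf{put}$, to workers at the locations $(\tau,u_1),\dots,(\tau,u_d)$. These workers never pass it on. Otherwise it moves by $\mathsf{give}$ and $\mathsf{get}$ between $\tau$-registers and $\tau$-workers, and the sender forgets it. So all but at most one of its holders are at those $d$ locations.

Every profile therefore lies in a set $v+V$, where $v$ is zero or a unit vector and $V$ is spanned by at most $d$ unit vectors. There are finitely many such sets. □

## 5 Expressive Power of Monadic Programs

We use the following normal form for a predicate $\varphi\in\mathrm{NSPACE}(f)$, where $f(n)\ge\log n$ is space constructible. A nondeterministic machine $U$ with one work tape reads an arbitrary word and counts its letters in binary. It then simulates an acceptor for $\varphi$, or one for its complement, on the input described by the counts. If that acceptor accepts, $U$ halts with the corresponding answer.

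Every halting run of $U$ is correct. Every input of size $n$ has a halting run that uses $O(f(n))$ cells. By enlarging the tape alphabet $\Gamma$, we can reduce this to $\varepsilon f(n)$ cells for any fixed $\varepsilon>0$ and all large $n$.

To store the tape, we represent each cell by a name and use the profile of that name as the address of the cell.

**Lemma 5.** For $d\ge1$, every $\varphi\in\mathrm{NSPACE}(n^{d/(d+1)})$ is computed by a simple store machine of width $d$.

*Proof.* In a simple machine, a generated name occurs at most once among the registers and the key atoms. If $\mathsf{new}\ r$ overwrites it, it can never return to a register. Any atoms that still carry it remain forever. So in a clean run, $\mathsf{new}\ r$ certifies that no atom carries the old name in $r$.

**Counters.** A register $c$ represents the number of atoms $u_1(c)$. We increment by $\mathsf{put}$, decrement by $\mathsf{del}$, and test for zero by $\mathsf{new}\ c$. In a clean run all zero tests are correct. Conversely, a correct zero test leaves no atom behind.

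**Head Position.** The machine has counters $h_i,\bar h_i$ for $1\le i\le d$, and one auxiliary counter. It guesses $m\ge1$ by incrementing all the $\bar h_i$ together $m-1$ times. It then maintains $h_i+\bar h_i=m-1$ between operations.

The vector $h=(h_1,\dots,h_d)$ is a number in base $m$. The machine can increment it, decrement it, and compare it with $0$ and with $m^d-1$. With the auxiliary counter, it can also repeat an instruction exactly $h_i$ times.

**Cells.** The keys are the symbols of $\Gamma$. A cell with content $\gamma$ and address $v\in\{0,\dots,m-1\}^d$ is a name $a$ with one atom $\gamma(a)$ and $v_i$ atoms $u_i(a)$ for each $i$. There are two operations, which use one further register $r$.

- *Write $\gamma$.* Execute $\mathsf{new}\ r$. For each $i$, execute $\mathsf{put}\ u_i(r)$ exactly $h_i$ times. Execute $\mathsf{give}\ \gamma(r)$.
- *Fetch.* Choose $\gamma$ and execute $\mathsf{get}\ \gamma(r)$. For each $i$, execute $\mathsf{del}\ u_i(r)$ exactly $h_i$ times. Execute $\mathsf{new}\ r$ and return $\gamma$.

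A fetch picks an arbitrary cell. The deletions show that its address is at least $h$ in every coordinate. In a clean run, the final $\mathsf{new}$ shows that the address equals $h$. Conversely, fetching the cell with address $h$ removes all its atoms.

**Simulation.** The machine writes a blank at every address and returns the head to $0$. It simulates each step of $U$ by a fetch, a write, and a head move, and reads a letter whenever $U$ does. It blocks if the head would leave the tape. When $U$ halts, it fetches all cells, empties its counters, and halts with the answer of $U$.

In a clean run, there is exactly one cell at each address between simulated steps, and it has the correct content. This proves (S).

In a run where all tests and fetches are correct, the store has at most

$$
m^d\big(1+d(m-1)\big)+dm\le 2d\,m^{d+1}
$$

atoms. Take $m=\lfloor(\delta n/(2d))^{1/(d+1)}\rfloor$. For large $n$ we have $m^d\ge\varepsilon n^{d/(d+1)}$, where $\varepsilon>0$ depends only on $\delta$ and $d$. Choosing $U$ for this $\varepsilon$ gives (C). □

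**Theorem 3.** Static monadic programs of dimension $0$ decide exactly the Presburger predicates. For every $d\ge1$, static monadic programs of dimension at most $d$ decide exactly the predicates in $\mathrm{NSPACE}(n^{d/(d+1)})$.

*Proof.* In dimension $0$, take as symbols the finitely many profiles and the kinds with public values. A step rewrites at most two symbols, independently of the rest of the configuration. We omit rules that would produce any other profile, since they are never enabled in a reachable configuration. Give a symbol output $1$ if all its threads have output $1$, and output $0$ otherwise. These rules decide the same predicate, so Fact 2 applies.

Conversely, a rule that rewrites pairs into pairs is a rendez-vous without variables. Fact 2 and Lemma 1 thus give all Presburger predicates.

Let $d\ge1$. Lemma 5 and Theorem 2 give one inclusion. For the other, encode configurations by Lemma 4. A step deletes at most two profiles, inserts a bounded number, and updates the counts of threads with public values. So steps can be simulated in space $O(n^{d/(d+1)})$.

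Now $\varphi(\mathbf x)=1$ if and only if some configuration reachable from $G_{\mathbf x}$ cannot reach a configuration containing a thread with output $0$. We guess a path to such a configuration. We check the non-reachability condition in the same space by the Immerman–Szelepcsényi theorem. □

**Corollary 1.** Static monadic programs decide exactly $\bigcup_{0<\varepsilon<1}\mathrm{NSPACE}(n^{1-\varepsilon})$. The hierarchy by dimension is strict, already for one input letter. If such a program has $\log S(n)=o(\sqrt n)$, then $S(n)$ is polynomially bounded, and the program can decide only a Presburger predicate.

*Proof.* The first and last statements follow from Theorems 1 and 3. Primality of $n$ separates dimension $0$ from dimension $1$.

For a language $B\subseteq\{0,1\}^*$, let $\varphi_B(n)=1$ if the binary expansion of $n$ is $1w$ with $w\in B$. For rational $a>0$, padding shows that $\varphi_B\in\mathrm{NSPACE}(n^a)$ if and only if $B$ is accepted in nondeterministic space $O(2^{a|w|})$. The nondeterministic space hierarchy theorem separates $g$ from $g'$ whenever $g=o(g')$ and $g'\ge\log$ is space constructible (see Immerman 1988). This separates the remaining levels. □

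### 5.1 Three Larger Classes of Programs

We now relax, one at a time, the purity of names, the bound of one variable, and the absence of thread creation.

**Theorem 4.** Static monadic programs with age guards decide exactly $\mathrm{NSPACE}(n)$.

*Proof.* List the profiles in unary, in order of generation of their names. This takes $O(n)$ symbols, and the upper bound follows as in Theorem 3.

For the converse, we implement a queue with registers $q,r,r'$. To enqueue $\gamma$, execute $\mathsf{new}\ q$ and $\mathsf{give}\ \gamma(q)$. To dequeue, choose $\gamma$, execute $\mathsf{get}\ \gamma(r')$, test $r<r'$, and exchange the roles of $r$ and $r'$ in the finite control. Initially $r$ is older than every name that will be enqueued.

Dequeuing the oldest atom always succeeds. If an atom is skipped, no later dequeue can complete on it. So clean runs respect the order of the queue.

The machine enqueues an arbitrary number $N$ of blanks and an end marker. It simulates $U$ by rotating the queue, and finally empties the queue. This gives (S). It stores at most $N+1$ atoms, so tape compression gives (C). Apply Theorem 2 with $k=1$. □

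**Theorem 5.** Static TDL programs decide exactly $\mathrm{NSPACE}(n\log n)$. Two variables per thread suffice for every predicate in $\mathrm{NSPACE}(f)$, if $f$ is space constructible and $\log n\le f(n)=o(n\log n)$.

*Proof.* A configuration of $n$ threads contains $O(n)$ names, so it takes $O(n\log n)$ bits after renaming. The upper bound follows as before.

For the converse, we represent the tape of $U$ by two stacks with bottom markers. We store their contents in blocks, following van Emde Boas (1989).

The machine first builds an arbitrary rooted tree. It repeatedly picks an existing node $a$, generates $a'$, and inserts an atom $edge_\gamma(a,a')$ for a stack symbol $\gamma$. Each node denotes the word on its path from the root. To move along an edge in either direction, the machine gets an edge, puts it back, tests one endpoint, and copies the other.

Fix $k\ge2$. A stack consists of a linked list, a buffer of at most $k-1$ nodes in registers, and an active node. A list entry is a fresh name $e$ with atoms $next(e,e')$ and $val(e,a_1,\dots,a_{k-1})$. The content of the stack is the concatenation of the words denoted by these nodes.

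A push moves the active node to a child. Before doing so, it may transfer the active node to the buffer and continue from the root, first moving a full buffer into a new list entry. A pop moves to the parent and returns the edge label. If the active node is the root, the pop first reverses the last transfer. These operations are exact in every run that does not block. When $U$ halts, the machine empties the store by $\mathsf{get}$ instructions. So (S) holds.

For (C), build a complete tree of depth $\ell=\Theta(\log n)$ with $O(\sqrt n)$ edges, and transfer only leaves. A tape of $N$ cells then takes

$$
O\Big(\sqrt n+\frac{N}{(k-1)\ell}\Big)
$$

atoms, with a constant independent of $k$. For $N=O(n\log n)$, this is at most $\delta n$ for a sufficiently large fixed $k$ and all large $n$. For $N=o(n\log n)$, the value $k=2$ suffices. Apply Theorem 2. □

Apply the padding argument of Corollary 1 to the bounds $n/\log n$, $n$, and $n\sqrt{\log n}$. It shows that, among static programs, one pure name per thread is strictly weaker than one name with age guards. It also shows that two pure names decide predicates that one name with age guards cannot.

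**Theorem 6.** Monadic programs with thread creation decide exactly the decidable predicates.

*Proof.* By Fact 1, we can decide whether a configuration is $b$-stable. To compute $\varphi(\mathbf x)$, enumerate the configurations reachable from $G_{\mathbf x}$ until a stable one appears.

Conversely, let $\varphi$ be decidable. Apply the construction of Lemma 5, with $d=1$, to a machine $U$ for $\varphi$ that has no space bound. The resulting store machine satisfies (S) and has a clean run for every input.

Add a letter $\diamond$, which the machine may read any number of times before starting and otherwise ignores. Translate the machine as in Section 4.2. In Phase 1, also allow the controller to create any number of free $\diamond$-workers.

No thread is created after Phase 1 of the final attempt. So Claim 1 applies to the letter counts of the final configuration, whose restriction to $\Sigma$ is $\mathbf x$. In Claim 2, choose $\tau=\diamond$ and create enough workers. This is possible because the store size needed for $\mathbf x$ does not depend on the number of letters $\diamond$. The rest of the correctness proof is unchanged, and Lemma 1 handles inputs of size less than $K+2$. □

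## 6 Conclusions and Related Work

For static monadic programs, one computable integer determines the growth of the state space. In every positive dimension, there are programs that use this memory in full, up to a constant factor in the number of bits. There is a gap at the bottom: a program that decides a non-Presburger predicate has $2^{\Omega(\sqrt n)}$ reachable configurations.

Two questions remain open here. Our translation uses disequality only in rule (G5), and we do not know whether static monadic programs without disequality decide more than the Presburger predicates. We also give no useful bound on convergence time under a random scheduler, since an attempt must guess every memory access correctly.

**Related Work.** TDL and its monadic fragment are due to Delzanno (2007). Tokens carrying one pure name also underlie the $\nu$-Petri nets studied by Rosa-Velardo and de Frutos-Escrig (2011), whose coverability complexity was determined by Lazić and Schmitz (2016). Abandoning a name in place of a zero test is known from undecidability proofs for reachability in these nets. Lemma 5 uses this device to address memory by profiles.

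The closest result on expressive power is that of Guerraoui and Ruppert (2009). Their agents have unique identifiers, store a constant number of others, and decide the symmetric predicates in $\mathrm{NSPACE}(n\log n)$. Bournez et al. (2018) allow agents to share identifiers. In both models an agent can link several identifiers, which a monadic thread cannot do.

Czerner et al. (2024) obtain $\mathrm{NSPACE}(f(n)\log n)$ from agents with $f(n)$ states, for suitable $f$ between $\log n$ and $n^{1-\varepsilon}$. There the space bound comes from a number of states that grows with the population. In our setting the control is fixed, and the exponents $d/(d+1)$ arise from the sharing of names.

Blondin and Ladouceur (2023) give each agent one read-only input datum. Blondin et al. (2026) study agents in a fixed order, and reach $\mathrm{NSPACE}(n)$ with a successor test. Blondin et al. (2019) obtain nondeterministic logarithmic space from reliable broadcast.

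Several of our tools come from earlier work. Supplying partners from independent copies of a run goes back to German and Sistla (1992). Restarting a simulation during leader election is used by Angluin et al. (2006) and by Guerraoui and Ruppert (2009). Stretched exponential growth with the exponents of Theorem 1 also appears in Braunfeld's (2022) study of orbit counting for $\omega$-categorical structures. To our knowledge, neither the classification of state spaces in Theorem 1 nor the hierarchy in Theorem 3 has been obtained before.

## References

Angluin, D., Aspnes, J., Diamadi, Z., Fischer, M. J., and Peralta, R. 2006. Computation in networks of passively mobile finite-state sensors. *Distributed Computing 18*, 4.

Angluin, D., Aspnes, J., Eisenstat, D., and Ruppert, E. 2007. The computational power of population protocols. *Distributed Computing 20*, 4.

Blondin, M., Cadilhac, M., Courchesne, B., Guillou, L., Mascle, C., and Vialard, I. 2026. Population protocols over ordered agents. arXiv:2605.09937.

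Blondin, M., Esparza, J., and Jaax, S. 2019. Expressive power of broadcast consensus protocols. In *CONCUR 2019*.

Blondin, M. and Ladouceur, F. 2023. Population protocols with unordered data. In *ICALP 2023*. arXiv:2305.00872.

Bournez, O., Cohen, J., and Rabie, M. 2018. Homonym population protocols. *Theory of Computing Systems 62*. arXiv:1602.03540.

Braunfeld, S. 2022. Monadic stability and growth rates of $\omega$-categorical structures. *Proceedings of the London Mathematical Society 124*, 3.

Chen, H.-L., Doty, D., and Soloveichik, D. 2014. Deterministic function computation with chemical reaction networks. *Natural Computing 13*, 4.

Czerner, P., Fischer, V., and Guttenberg, R. 2024. The expressive power of uniform population protocols with logarithmic space. arXiv:2408.10027.

Delzanno, G. 2007. Constraint-based automatic verification of abstract models of multithreaded programs. *Theory and Practice of Logic Programming 7*, 1–2. Preprint, January 2006.

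German, S. M. and Sistla, A. P. 1992. Reasoning about systems with many processes. *Journal of the ACM 39*, 3.

Guerraoui, R. and Ruppert, E. 2009. Names trump malice: Tiny mobile agents can tolerate Byzantine failures. In *ICALP 2009*. See also Technical Report CSE-2007-04, York University.

Hardy, G. H. and Ramanujan, S. 1918. Asymptotic formulae in combinatory analysis. *Proceedings of the London Mathematical Society (2) 17*.

Immerman, N. 1988. Nondeterministic space is closed under complementation. *SIAM Journal on Computing 17*, 5.

Jančar, P. 1990. Decidability of a temporal logic problem for Petri nets. *Theoretical Computer Science 74*, 1.

Lazić, R. and Schmitz, S. 2016. The complexity of coverability in $\nu$-Petri nets. In *LICS 2016*.

Leroux, J. 2011. Vector addition system reachability problem: A short self-contained proof. In *POPL 2011*.

Mayr, E. W. 1984. An algorithm for the general Petri net reachability problem. *SIAM Journal on Computing 13*, 3.

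Rosa-Velardo, F. and de Frutos-Escrig, D. 2011. Decidability and complexity of Petri nets with unordered data. *Theoretical Computer Science 412*, 34.

Szelepcsényi, R. 1988. The method of forced enumeration for nondeterministic automata. *Acta Informatica 26*, 3.

van Emde Boas, P. 1989. Space measures for storage modification machines. *Information Processing Letters 30*, 2.

## Appendix A: Encoding Multisets of Profiles

We prove Lemma 4. Writing every distinct profile in binary would cost an extra logarithmic factor, so we record differences of indices instead.

List $A$ as $v_1,v_2,\dots$, ordered by norm and then lexicographically. By (1), we have $i\le C|v_i|^d$. Put $m=\lceil n^{1/(d+1)}\rceil$ and $s=m^d$, so that $n\le ms$.

Let the distinct elements of the multiset have indices $i_1<\dots<i_r$, multiplicities $\mu_j$, and norms $\nu_j$. Then $\sum_j\mu_j\nu_j\le n$. Put $i_0=0$ and $g_j=i_j-i_{j-1}$. The code lists the pairs $(g_j,\mu_j)$ in binary, with separators. Its length is

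$$
O\Big(1+r+\sum_j\log g_j+\sum_j\log\mu_j\Big).
$$

We show that each term is $O(s)$, using the inequality

$$
\log y\le\log z+y/z\qquad(y,z>0). \tag{2}
$$

**Number of Entries.** Put $j$ in class $0$ if $\nu_j\le m$, and in class $t\ge1$ if $2^{t-1}m<\nu_j\le2^tm$. Let $r_t$ be the size of class $t$. Then $r_0\le Cs$ by (1). For $t\ge1$,

$$
r_t\le \frac{n}{2^{t-1}m}\le\frac{2s}{2^t}.
$$

Hence $r=O(s)$.

**Gaps.** The gaps in class $t$ sum to at most the largest index in that class, which is at most $C2^{td}s$. Apply (2) with $z=2^{t(d+1)}$. The logarithms of these gaps then sum to at most

$$
t(d+1)r_t+Cs\,2^{-t}.
$$

The sum over all $t$ is $O(s)$.

**Multiplicities.** Applying (2) with $z=m/\nu_j$ gives

$$
\log\mu_j\le\log(m/\nu_j)+\mu_j\nu_j/m.
$$

The second terms sum to at most $n/m\le s$. The first term is at most the number of $t\ge0$ with $\nu_j\le m/2^t$. By (1), the first terms therefore sum to at most

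$$
\sum_{t\ge0}C(m/2^t)^d\le2Cs.
$$

**Operations.** Membership in $A$ is a fixed Boolean combination of linear equations. So we can convert between indices and vectors of norm at most $n$ by enumeration, in space $O(\log n)$. A membership test, insertion, or deletion scans the code while keeping the running sum of the gaps, and copies it with at most two entries changed. This takes space $O(s+\log n)=O(n^{d/(d+1)})$. □
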